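\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Ilin}{I_{\mathrm{lin}}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\noindent\textit{Proof:}\,}{\hfill$\square$\medskip}

\begin{document}

\title{The Price of Hidden Actions in Multiplayer\\Bandits with Correlated Bernoulli Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
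\maketitle

\begin{abstract}
We ask how much regret a team of bandit players loses by not seeing each other's actions, when their private Bernoulli rewards are correlated. With observed actions, the team attains the logarithmic regret constant of a planner who sees every reward. With hidden actions, we determine the optimal constant to leading order as the two best arms approach a tie. It is larger by exactly the ratio of the Fisher information of the reward vector to the information in its best linear statistic. Consequently, hiding actions is free on every instance if and only if the joint reward law is an exponential family in the individual rewards. It is free for common rewards and for independent rewards, but an even mixture of the two costs $M$ players a factor of about $M/4$. Over all reward families the factor is unbounded even for two players. The lower bound allows shared randomness and arbitrary signalling through the rewards.
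\end{abstract}

\begin{IEEEkeywords}
Multiplayer bandits, information asymmetry, correlated rewards, Fisher information, regret lower bounds
\end{IEEEkeywords}

\section{Introduction}

The Lai--Robbins theorem \cite{lai1985} identifies the best coefficient of $\log T$ in the regret of a single bandit learner. For a team, the corresponding coefficient measures how much of the members' combined evidence can be put to use. In the information-asymmetric model of Chang et al.\ \cite{chang2022}, $M$ players each choose one coordinate of a joint arm and have no channel for messages. They receive a common reward with actions hidden (Problem A), private rewards with actions observed (Problem B), or private rewards with actions hidden (Problem C).

Chang and Lu \cite{chang2023} obtained logarithmic regret in Problem B. For Bernoulli rewards, Nguyen, Parada and Chang \cite{nguyen2026} matched the Lai--Robbins constant in Problem A and gained a factor $1/M$ in a lower-order term in Problem B. They asked whether deviations can be used to aggregate the players' estimates. In Problem C, the guarantees of \cite{chang2022,nguyen2026,feng2026} rest on forced exploration and are superlogarithmic when the gaps are unknown, and Feng et al.\ \cite{feng2026} call for lower bounds specific to that setting.

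The analysis in \cite{nguyen2026} uses the joint law of the rewards in two opposite ways. In Problem A, perfect dependence keeps the players coordinated. In Problem B, independence lets their error probabilities multiply. When several parties record the same click through imperfect logs, the rewards lie between these extremes. We show that the extremes are exceptional: hiding actions is free at both, and can be very expensive in between.

\textbf{Contributions.} Let $\kappa_B$ and $\kappa_C$ be the optimal coefficients of $\log T$ with observed and with hidden actions. For \textbf{Problem B}, \texttt{mAudit-B} attains the centralized constant without knowing the horizon (Theorem~\ref{thm:B}). For \textbf{Problem C}, \texttt{mAudit-C} attains a constant governed by the players' separate sample means (Theorem~\ref{thm:C}). Our main result is a \textbf{matching lower bound} (Theorem~\ref{thm:main}). As the two best means approach a common value $\theta_0$,
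\begin{equation}\label{eq:headline}
\kappa_B\sim\frac{2}{I(\theta_0)}\sum_{\ba\ne\ba^*}\frac1{\Delta_{\ba}},\qquad
\kappa_C\sim\frac{2}{\Ilin(\theta_0)}\sum_{\ba\ne\ba^*}\frac1{\Delta_{\ba}}.
\end{equation}
Here $\Delta_{\ba}$ is the gap of arm $\ba$, $I$ is the Fisher information of one reward vector, and $1/\Ilin$ is the variance of the best linear unbiased estimator of its mean. This yields a characterization of the reward families for which hiding actions is free (Corollary~\ref{cor:dich}).

\textbf{Related ideas.} The divergence in our Problem C bound is the zero-rate exponent of distributed hypothesis testing \cite{han1987,shalaby1992}, and $\Ilin$ is its counterpart in estimation \cite{amari1989}. Interactive and noisy-channel versions are studied in \cite{katz2016,bouette2025}. In those models the samples are given in advance and communication uses a separate channel. Here the same actions choose the samples and carry the messages, no player knows which arm produced a reward, and almost all $T$ rounds are free of cost. The converse therefore needs a new argument. It is related in spirit to lower bounds for Gap-Hamming and correlation estimation \cite{cr2012,hadar2019}, and it uses the product structure of transcripts familiar from information complexity \cite{bjks2004}. Our algorithms borrow signalling through rewards \cite{boursier2019,trinh2021}, pulse-position signalling \cite{verdu1990}, and the pattern of planning, verifying and falling back \cite{ls2017}.

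\section{Problem Setting and Preliminaries}\label{sec:setting}

There are $M\ge2$ players with $K\ge2$ actions each. A \emph{reward family} is a collection of laws $P_\theta$ on $\{0,1\}^M$, indexed by a nondegenerate compact interval $\Theta\subset(0,1)$. Every coordinate of $P_\theta$ is $\mathrm{Bernoulli}(\theta)$, and each $P_\theta(x)$ is positive and continuously differentiable in $\theta$. The players know the family. Product laws give the private rewards of \cite{nguyen2026}.

An \emph{instance} $\mu$ assigns pairwise distinct unknown means $\mu_{\ba}$ in the interior of $\Theta$ to the joint arms $\ba\in[K]^M$. When $\ba_t$ is played, a fresh vector $X_t\sim P_{\mu_{\ba_t}}$ is drawn and player $i$ sees its coordinate $X_t^i$. In \textbf{Problem B} every player also sees $\ba_t$. In \textbf{Problem C} player $i$ knows only its own action $a_t^i$. Strategies are agreed in advance and may use private and shared random seeds.

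Write $\ba^*$ for the best arm, $\mu^*$ for its mean and $\Delta_{\ba}=\mu^*-\mu_{\ba}$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme positive gaps, and let $n_{\ba}$ count the pulls of $\ba$ in $T$ rounds. The regret is $R_T=\sum_{\ba}\Delta_{\ba}\E[n_{\ba}]$. A strategy is \emph{consistent} if $R_T=o(T^\alpha)$ on every instance for every $\alpha>0$. We define $\kappa_B(\mu)$ and $\kappa_C(\mu)$ as the infimum of $\limsup_T R_T/\log T$ over consistent strategies for the respective problem. Clearly $\kappa_B\le\kappa_C$.

Let $\mathcal V(\theta)$ be the set of all laws on $\{0,1\}^M$ whose coordinates have mean $\theta$. For $\theta<\theta'$, with $\lambda$ ranging over $\Theta$, put
\begin{align}
D_B(\theta,\theta')&=\min_{\lambda\ge\theta'}\KL(P_\theta,P_\lambda),\\
D_C(\theta,\theta')&=\min_{\lambda\ge\theta'}\ \min_{V\in\mathcal V(\theta)}\KL(V,P_\lambda).
\end{align}
By Pinsker's inequality, $2(\theta'-\theta)^2\le D_C\le D_B$. Set
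\[
L_B=\sum_{\ba\ne\ba^*}\frac{\Delta_{\ba}}{D_B(\mu_{\ba},\mu^*)},\qquad
L_C=\sum_{\ba\ne\ba^*}\frac{\Delta_{\ba}}{D_C(\mu_{\ba},\mu^*)}.
\]

Let $s_\theta=\partial_\theta\log P_\theta$ be the score and $\Sigma_\theta$ the covariance matrix of $P_\theta$. Define
\[
I(\theta)=\Var_\theta(s_\theta),\qquad \Ilin(\theta)=\one^\top\Sigma_\theta^{-1}\one .
\]
The function $g_\theta(x)=\one^\top\Sigma_\theta^{-1}(x-\theta\one)$ has variance $\Ilin(\theta)$. Both $g_\theta$ and $s_\theta$ have mean zero and covariance one with every coordinate. So $g_\theta$ is the orthogonal projection of $s_\theta$ onto the affine functions, and $\Ilin\le I$ with equality exactly when the score is affine.

\begin{lemma}[Sanov bound for convex sets \cite{csiszar1984}]\label{lem:sanov}
The empirical law of $n$ i.i.d.\ samples from $P$ lies in a closed convex set $\mathcal C$ with probability at most $\exp(-n\min_{V\in\mathcal C}\KL(V,P))$.
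\end{lemma}

\begin{lemma}[Change of measure]\label{lem:com}
Fix a consistent strategy, an instance $\mu$, an arm $\ba\ne\ba^*$ and an interior point $\lambda>\mu^*$. Let $\Q_T$ be the law of the seeds and the first $T$ rounds when $\mu_{\ba}$ is replaced by $\lambda$. If $\W_T$ are laws on the same spaces with $\E_{\W_T}[n_{\ba}]=o(T)$, then $\liminf_T\KL(\W_T,\Q_T)/\log T\ge1$.
\end{lemma}

\begin{pf}
This is the argument of \cite{lai1985}. Let $\mathcal E=\{n_{\ba}\le T/2\}$. Markov's inequality gives $\W_T(\mathcal E)\to1$, and consistency gives $\Q_T(\mathcal E)\le T^{-1+o(1)}$. By data processing, $\KL(\W_T,\Q_T)\ge-\W_T(\mathcal E)\log\Q_T(\mathcal E)-\log2$.
\end{pf}

\begin{lemma}[Small gaps]\label{lem:local}
Let $\theta<\theta'$ both tend to an interior point $\theta_0$, and put $\Delta=\theta'-\theta$. Then
\[
D_B(\theta,\theta')\sim\tfrac12I(\theta_0)\Delta^2,\qquad D_C(\theta,\theta')\sim\tfrac12\Ilin(\theta_0)\Delta^2 .
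\]
Moreover, $V=(1-\Delta g_{\theta'})P_{\theta'}$ lies in $\mathcal V(\theta)$ for small $\Delta$, with $\|V-P_\theta\|_1=O(\Delta)$ and $\KL(V,P_{\theta'})\sim\frac12\Ilin(\theta_0)\Delta^2$.
\end{lemma}

\begin{pf}
For two laws tending to the positive law $P_{\theta_0}$, we have $\KL\sim\chi^2/2$. The properties of $g_{\theta'}$ give $V\in\mathcal V(\theta)$ and $\chi^2(V,P_{\theta'})=\Delta^2\Ilin(\theta')$. Both $V$ and $P_\theta$ are within $O(\Delta)$ of $P_{\theta'}$. This proves the last sentence and the upper bound on $D_C$.

Both minima are $O(\Delta^2)$, so by Pinsker their minimizers satisfy $\lambda\to\theta_0$, and the minimizing laws tend to $P_{\theta_0}$. Now $\chi^2(P_\theta,P_\lambda)\sim(\lambda-\theta)^2I(\theta_0)$, which settles $D_B$. Any $V'\in\mathcal V(\theta)$ has $\E_{V'}[g_\lambda]=(\theta-\lambda)\Ilin(\lambda)$. Hence $\chi^2(V',P_\lambda)\ge\Delta^2\Ilin(\lambda)$ by Cauchy--Schwarz, which settles $D_C$.
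\end{pf}

\section{Problem B: Observed Actions}\label{sec:B}

Both of our algorithms follow Algorithm~\ref{alg:audit}. Each player keeps an \emph{incumbent} action $b_i$, initially $1$, and the team periodically audits the joint incumbent $\bb$. Epoch $k$ starts at round $\lceil e^{k^3}\rceil$ and uses
\[
\eps=k^{-1/4},\qquad \ell_k=(k+1)^3-k^3+1 .
\]
Let $\Theta_k\subset\Theta$ be a grid of $O(1/\eps)$ points that comes within $\eps/2$ of every point of $\Theta$. A \emph{plan} $\nu$ assigns a point of $\Theta_k$ to each joint arm. Its largest value is $\nu^*$, and $\ba(\nu)$ is the lexicographically first maximizer.

Each variant will attach a count $n_{\ba}(\nu)$ to every $\ba\ne\ba(\nu)$. A plan is \emph{oversized} if one of its counts exceeds $k^{5/2}$ or involves division by zero.

\begin{algorithm}[t]
\caption{\texttt{mAudit}, epoch $k$, player $i$}\label{alg:audit}
\small
\begin{algorithmic}[1]
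\STATE \textbf{Plan:} Play every joint arm $k$ times in lexicographic order. Player 1 rounds its sample means to $\Theta_k$ and sends this plan. Let $\nu^i$ be the plan that player $i$ now holds.
\STATE \textbf{Check:} Play $b_i$ for $k^4$ rounds. Object if the average reward is not within $2\eps$ of $(\nu^i)^*$, if $b_i\ne\ba(\nu^i)_i$, or if $\nu^i$ is oversized.
\STATE \textbf{Test:} Run the test, which may produce an objection.
\STATE \textbf{Vote:} The players in turn send one bit: $1$ for an objection.
\STATE \textbf{Reset:} If a $1$ was sent or read, play every joint arm $k^4$ times in order and set $b_i$ to component $i$ of the empirically best arm. Otherwise play $b_i$ in these rounds.
\STATE \textbf{Exploit:} Play $b_i$ until the epoch ends.
\end{algorithmic}
\end{algorithm}

Each line occupies a prearranged block of rounds, padded with the incumbent. An objection does not affect play before line~4. In both variants, lines 1--5 take at most $e^{k^3}$ rounds once $k\ge k_0$, where $k_0$ does not depend on the instance. Play before epoch $k_0$ is arbitrary.

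\begin{lemma}[Regret from audits]\label{lem:epoch}
Suppose that for all large $k$, uniformly over histories before epoch $k$:
\begin{enumerate}
\item[(a)] some but not all players reset with probability at most $e^{-2k^3}$;
\item[(b)] if $\bb\ne\ba^*$, nobody resets with probability at most $e^{-\ell_k}+e^{-2k^3}$;
\item[(c)] if $\bb=\ba^*$, lines 1--4 have expected regret at most $(L+o(1))\ell_k$, and somebody resets with probability at most $k^{-3}$.
\end{enumerate}
Then $\limsup_T R_T/\log T\le L$. If only (a) and (b) hold and lines 1--4 have length polynomial in $k$, then $R_T$ is polylogarithmic.
\end{lemma}

\begin{pf}
Let $q_k$ be the probability that epoch $k$ starts with $\bb\ne\ba^*$, and put $y_k=q_ke^{k^3}$. For large $k$, Hoeffding's inequality shows that a reset by all players misses $\ba^*$ with probability at most $e^{-2k^3}$. Hence $q_{k+1}\le e^{-\ell_k}q_k+3e^{-2k^3}$, that is,
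\[
y_{k+1}\le y_k/e+3e^{(k+1)^3-2k^3}.
\]
So $\sum_ky_k<\infty$. Lines 1--5 started from a wrong incumbent contribute at most $y_k$ to the regret, and line~6 contributes at most $y_{k+1}$.

It remains to count lines 1--5 started from $\ba^*$. Under (c) they cost at most $(L+o(1))\ell_k+K^Mk$. In the second case they cost a polynomial in $k$. Summing over $k\le(\log T)^{1/3}$ proves both claims.
\end{pf}

\textbf{Sending by timing.} In \texttt{mAudit-B}, an $h$-bit string is sent in a window of $2^h$ rounds. The team plays $\bb$ throughout, except that the sender deviates in the one round indexed by the string. When $\bb=\ba^*$, the whole message costs at most one unit of regret.

\textbf{Testing the joint law.} Put $n_{\ba}(\nu)=\lceil\ell_k/D_{B,k}(\nu_{\ba},\nu^*)\rceil$, where $D_{B,k}(\theta,\theta')$ is the minimum of $\KL(V,P_\lambda)$ over $\lambda\ge\theta'$ and laws $V$ with $\|V-P_\theta\|_1\le\sqrt\eps$. Unless $\nu$ is oversized, the team pulls each $\ba\ne\ba(\nu)$ exactly $n_{\ba}(\nu)$ times, and each player sends all its rewards from these pulls as one string. This takes $e^{O(k^{5/2})}$ rounds. The players object if the empirical joint law of some tested $\ba$ is farther than $\sqrt\eps$ from $P_{\nu_{\ba}}$ in $\ell_1$.

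\begin{theorem}\label{thm:B}
On every instance, \texttt{mAudit-B} satisfies $R_T/\log T\to L_B$. No consistent strategy does better, even if it sees every reward. In particular, $\kappa_B=L_B$.
\end{theorem}

\begin{pf}
For the lower bound, apply Lemma~\ref{lem:com} with $\W_T$ the true law. Its divergence from $\Q_T$ is $\E[n_{\ba}]\KL(P_{\mu_{\ba}},P_\lambda)$ under any information structure. Optimize over $\lambda$ and sum over the arms.

For the upper bound we check Lemma~\ref{lem:epoch}. Messages are exact, so (a) holds and all players hold the same plan $\nu$.

Let $\bb\ne\ba^*$. Except with probability $e^{-2k^3}$, the averages in line~2 are within $\eps$ of $\mu_{\bb}$. Passing line~2 then forces $\ba(\nu)=\bb$ and $\nu^*\le\mu_{\bb}+3\eps\le\mu^*$. Given such a plan, $\ba^*$ is tested, and by Lemma~\ref{lem:sanov} it passes with probability at most $e^{-\ell_k}$. This is (b).

Let $\bb=\ba^*$. Except with probability $2K^Me^{-\sqrt k/2}$, we have $\|\nu-\mu\|_\infty\le\eps$. Along such plans, compactness and continuity give $D_{B,k}(\nu_{\ba},\nu^*)\to D_B(\mu_{\ba},\mu^*)$. So the counts are of order $k^2$, and the test pulls cost $(L_B+o(1))\ell_k$. The other rounds of lines 1--4 cost $O(k)$. Since $\|P_{\nu_{\ba}}-P_{\mu_{\ba}}\|_1=O(\eps)$, Hoeffding's inequality bounds the probability of an objection by $e^{-\Omega(k)}$. An inaccurate plan costs $O(k^{5/2})$, so (c) holds.
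\end{pf}

For independent rewards, $D_B$ is $M$ times the Bernoulli divergence. Theorem~\ref{thm:B} thus answers the aggregation question of \cite{nguyen2026}. Its role here is to supply the benchmark for Problem C.

\section{Problem C: An Upper Bound}\label{sec:C}

With actions hidden, messages are noisy and the players may hold different plans. They would then attribute rewards to the wrong arms. \texttt{mAudit-C} gives every possible plan its own rounds, so that the test also exposes disagreement.

\textbf{Sending through rewards.} A bit is sent in two blocks of $m$ rounds. Everybody plays the incumbent, except that the sender of a $1$ switches to a fixed other action in the second block. A listener reads $1$ if its two block averages differ by more than $2\eps$. Once $4\eps$ is smaller than the distance between any two means, the probability that some listener errs is at most $4Me^{-2m\eps^2}$.

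We use $m=k$ for the $O(\log k)$ bits of the plan, and decode invalid strings to an arbitrary plan. We use $m=k^4$ for the votes. A vote of $0$ causes no deviation from the incumbent.

\textbf{Testing the marginals.} Let $D_{C,k}(\theta,\theta')$ be the minimum of $\KL(V,P_\lambda)$ over $\lambda\ge\theta'$ and laws $V$ whose coordinate means are all within $2\eps$ of $\theta$. For a plan $\nu$ and $\ba\ne\ba(\nu)$, put
\[
c_{\ba}=1/D_{C,k}(\nu_{\ba},\nu^*),\qquad d_{\ba}=(\nu^*-\nu_{\ba}-10\eps)_+ .
\]
Start from $n_{\ba}(\nu)=\lceil\ell_kc_{\ba}\rceil$. For one arm $\bc$ maximizing $d_{\bc}$, add $\lceil\ell_k(1-\sum_{\ba}c_{\ba}d_{\ba}^2)_+/d_{\bc}^2\rceil$ \emph{extra pulls}. Then
\begin{equation}\label{eq:handshake}
\sum_{\ba\ne\ba(\nu)}n_{\ba}(\nu)\,d_{\ba}^2\ge\ell_k .
\end{equation}

The test has one slot of $n_{\ba}(\nu)$ rounds for every plan $\nu$ that is not oversized and every $\ba\ne\ba(\nu)$. Its total length is polynomial in $k$. In slot $(\nu,\ba)$, a player with $\nu^i=\nu$ plays $a_i$ and expects the average reward $\nu_{\ba}$. Any other player plays $b_i$ and expects $(\nu^i)^*$. A player objects if, in any slot, its average differs from the expected one by more than $2\eps$.

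\begin{theorem}\label{thm:C}
On every instance, \texttt{mAudit-C} satisfies
\begin{multline}\label{eq:Cupper}
\limsup_{T\to\infty}\frac{R_T}{\log T}\le L_C\\
+\frac1{\Delta_{\max}}\bigg(1-\sum_{\ba\ne\ba^*}\frac{\Delta_{\ba}^2}{D_C(\mu_{\ba},\mu^*)}\bigg)_{\!+}.
\end{multline}
Moreover, $\kappa_C\le L_C$ on every instance.
\end{theorem}

\begin{pf}
We check Lemma~\ref{lem:epoch}. For large $k$, outside an event of probability $e^{-2k^3}$, all votes are read correctly and all averages in line~2 are within $\eps$ of $\mu_{\bb}$. This gives (a).

Let $\bb\ne\ba^*$. Outside the exceptional event, nobody resets only if every slot is passed and the plans have the following properties: none is oversized, $\ba(\nu^i)_i=b_i$, and $|(\nu^i)^*-\mu_{\bb}|\le3\eps$ for all $i$. Condition on plans with these properties. Each slot then plays a fixed joint arm, and different slots are independent.

\emph{Step 1 (Equal plans).} If all players hold $\nu$, then $\ba(\nu)=\bb$ and $\nu^*\le\mu^*$. Slot $(\nu,\ba^*)$ plays $\ba^*$. By Lemma~\ref{lem:sanov}, all players pass it with probability at most $e^{-\ell_k}$.

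\emph{Step 2 (Different plans).} Suppose that player $i$ holds $\nu$ and player $j$ does not. Passing slot $(\nu,\ba)$ requires the average of $i$ to be at most $\nu_{\ba}+2\eps$, and that of $j$ to be at least $\nu^*-8\eps$. The two averages have the same expectation. If $d_{\ba}>0$, this expectation violates one of the two requirements by at least $d_{\ba}/2$. By Hoeffding's inequality, the slot is passed with probability at most $\exp(-n_{\ba}(\nu)d_{\ba}^2/2)$.

By \eqref{eq:handshake}, all slots of $\nu$ are passed with probability at most $e^{-\ell_k/2}$. The same holds, independently, for the slots of $\nu^j$. This proves (b).

\emph{Step 3 (Correct incumbent).} Let $\bb=\ba^*$. Except with probability $e^{-\Omega(\sqrt k)}$, all players hold the same plan $\nu$ and $\|\nu-\mu\|_\infty\le\eps$. Along such plans, $D_{C,k}(\nu_{\ba},\nu^*)\to D_C(\mu_{\ba},\mu^*)$ and $d_{\ba}\to\Delta_{\ba}$. So the slots of $\nu$ cost $(L+o(1))\ell_k$, where $L$ is the right side of \eqref{eq:Cupper}.

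All other slots play $\ba^*$ and cost nothing, and line~1 costs $O(k\log k)$. Every slot has length $\Omega(k^2)$ because $D_{C,k}$ is bounded. Hence an objection or a misread vote has probability $e^{-\Omega(k)}$. The exceptional events cost at most a polynomial in $k$, so (c) holds.

\emph{Step 4 (The pointwise bound).} Fix $\mu$. Replace line~1 by the prearranged plan obtained by rounding $\mu$, and omit the extra pulls. Step~2 no longer arises, so (a) and (b) hold on every instance and the strategy is consistent. On $\mu$ itself, (c) holds with $L=L_C$.
\end{pf}

The ratio $D_C(\theta,\theta')/(\theta'-\theta)^2$ is bounded for each family. Once $K^M-1$ exceeds that bound, the last term of \eqref{eq:Cupper} vanishes, and one algorithm achieves $L_C$ on all instances simultaneously.

\section{Problem C: A Matching Lower Bound}\label{sec:lower}

A \emph{tie} is a vector $\mu^0$ of interior means whose set $\mathcal O$ of maximizers has at least two elements. Call two arms adjacent if they differ in exactly one coordinate. The tie is a \emph{box tie} if every connected component of $\mathcal O$ is a product set. Every tie between exactly two best arms is a box tie, so the exceptions have codimension two in the space of means. The tie between all arms, which describes the regime where every gap is small, is also a box tie.

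Fix a box tie $\mu^0$ with maximum $\theta_0$, and an instance $\mu$ sufficiently close to it. The required closeness and all constants $C$ depend only on $K$, $M$, $\mu^0$ and the family. Then $\ba^*\in\mathcal O$. Put
\[
\delta=\max_{\bb\in\mathcal O}\Delta_{\bb},\qquad S=R_T/\Delta_{\min}.
\]
We have $\Delta_{\min}\le\delta\to0$ as $\mu\to\mu^0$, while the gaps outside $\mathcal O$ stay bounded below. Therefore
\begin{equation}\label{eq:budget}
\sum_{t\le T}\Prb(\ba_t\ne\ba^*)\le S,\qquad\sum_{t\le T}\Prb(\ba_t\notin\mathcal O)\le C\delta S .
\end{equation}

The idea is to change the dependence between the rewards of one arm while preserving the law of each player's own history. We first construct auxiliary variables that make the histories conditionally independent. We then couple these histories in a new way, and show that the result is close to a genuine run with the changed dependence. Through Lemma~\ref{lem:invisible}, the horizon $T$ is fixed and the strategy is deterministic, so $a_t^i$ is a function of $X^i_{<t}$.

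\begin{lemma}[Decoupling]\label{lem:decouple}
There is a constant $\eta\in(0,1/2)$ such that the run can be generated as follows. In round $t$, a finite variable $U_t$ is drawn from a kernel $\Gamma_t(\cdot\mid\ba_t)$. The kernel is determined by $U_{<t}$ and has the product form
\begin{equation}\label{eq:product}
\Gamma_t(u\mid\bb)=\prod_{i}\gamma_t^i(u,b_i),\qquad\gamma_t^i\ge0 .
\end{equation}
The variable $U_t$ includes a vector $Z_t\in\{0,1\}^M$, and $X_t$ is obtained by flipping each bit of $Z_t$ independently with probability $\eta$. Writing $\MI$ for mutual information,
\begin{equation}\label{eq:J}
J:=\sum_{t\le T}\MI(\ba_t;U_t\mid U_{<t})\le C\sqrt\delta\,S .
\end{equation}
\end{lemma}

The variables $U_t$ serve only the analysis. The players do not observe them.

\begin{pf}
\emph{Step 1 (Removing noise).} The bit-flip matrix tends to the identity as $\eta\to0$, and $P_\theta(x)$ is bounded below. So for a small constant $\eta$, each $P_{\mu_{\bb}}$ is the image under bit flips of a law $\pi_{\bb}$ whose entries are at least a constant $c_0>0$. For $\bb\in\mathcal O$ we have $\|\pi_{\bb}-\pi_{\ba^*}\|_1\le C\delta$.

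\emph{Step 2 (Choosing a box).} Suppose that the kernels before round $t$ have been defined. By \eqref{eq:product}, for fixed $u_{<t}$ the probability of $(u_{<t},x_{<t})$ is a product of functions of the separate histories $x^i_{<t}$. These histories are therefore independent given $U_{<t}$, and the conditional law of $\ba_t$ is a product $q=\bigotimes_iq^i$.

Let $\bc$ be a mode of $q$, so that $q^i(c_i)\ge1/K$ for all $i$. If $\bc\in\mathcal O$, let $B=\prod_iB_i$ be its component in $\mathcal O$. Otherwise let every $B_i$ be empty.

\emph{Step 3 (The kernel).} Given $\bb$, flag each coordinate independently, with probability $\sqrt\delta$ if $b_i\in B_i$ and with probability one otherwise. Let $\sigma=1-(1-\sqrt\delta)^M$, and define
\[
\pi'_{\bb}=\begin{cases}\pi_{\ba^*}+(\pi_{\bb}-\pi_{\ba^*})/\sigma,&\bb\in B,\\ \pi_{\bb},&\bb\notin B.\end{cases}
\]
Since $\sigma\ge\sqrt\delta$, these are laws with entries at least $c_0/2$.

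If no coordinate is flagged, draw $Z_t$ from $\pi_{\ba^*}$. Otherwise form $\tilde{\bb}$ by replacing each $b_i$, independently with probability $\beta$, by a uniform action. Then draw $Z_t$ from $\pi''_{\tilde{\bb}}$, where the vectors $\pi''$ solve
\[
\sum_{\tilde{\bb}}\Prb(\tilde{\bb}\mid\bb)\,\pi''_{\tilde{\bb}}=\pi'_{\bb}\quad\text{for all }\bb .
\]
For a small constant $\beta>0$, the inverse of this stochastic matrix is close to the identity and has unit row sums. So the $\pi''_{\tilde{\bb}}$ are probability laws.

Let $U_t$ consist of the flags, the vector $\tilde{\bb}$ if it was drawn, and $Z_t$. Then \eqref{eq:product} holds. Given $\bb$, the vector $Z_t$ has law $\pi_{\bb}$, so $X_t$ has law $P_{\mu_{\bb}}$.

\emph{Step 4 (Information).} Given $U_{<t}$, the mutual information is at most $\sum_{\bb}q(\bb)k_{\bb}$, where $k_{\bb}=\KL(\Gamma_t(\cdot\mid\bb),\Gamma_t(\cdot\mid\bc))$. Only the flags and $\tilde{\bb}$ contribute to $k_{\bb}$, and $\tilde{\bb}$ contributes at most $M\log(K/\beta)$ when it is drawn.

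If $\bc\notin\mathcal O$, all coordinates are flagged, so $k_{\bb}\le C$. Also $q(\mathcal O^c)\ge q(\bc)\ge K^{-M}$.

If $\bc\in\mathcal O$, then $k_{\bc}=0$, $k_{\bb}\le C\sqrt\delta$ on $B$, and $k_{\bb}\le C\log(1/\delta)$ off $B$. Changing coordinate $i$ of $\bc$ to a value outside $B_i$ gives an arm outside $\mathcal O$, because $B$ is a component. Hence
\[
q(B^c)\le\sum_iq^i(B_i^c)\le K^{M-1}q(\mathcal O^c).
\]

Since $q(\bc)\ge q(\ba^*)$, in both cases the information is at most
\[
C\sqrt\delta\,\big(1-q(\ba^*)\big)+C\log(1/\delta)\,q(\mathcal O^c).
\]
Take expectations, sum over $t$ and apply \eqref{eq:budget}.
\end{pf}

From now on $\Prb$ denotes the joint law of $U=(U_t)_{t\le T}$ and $X$. By the factorization in Step~2, the histories $X^1,\dots,X^M$ are independent given $U$. Define
\begin{gather*}
p_t^i=\Prb(X_t^i=1\mid U,X^i_{<t}),\\
r_t^i=\eta+(1-2\eta)Z_t^i,\qquad e_t^i=p_t^i-r_t^i .
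\end{gather*}
Let $p_t$ and $r_t$ be the product laws on $\{0,1\}^M$ with these means. Thus $p_t$ is the law of $X_t$ given $(U,X_{<t})$, and $r_t$ is its law given $(U_{\le t},X_{<t})$. The joint probability of $(U,X)$ has two expressions:
\[
\prod_t\Gamma_t(U_t\mid\ba_t)\,r_t(X_t)=\prod_t\Prb(U_t\mid U_{<t})\,p_t(X_t).
\]
Taking logarithms and expectations gives $\sum_t\E[\KL(p_t,r_t)]=J$. By Pinsker's inequality,
\begin{equation}\label{eq:drift}
\sum_{t,i}\E[(e_t^i)^2]\le J/2 .
\end{equation}

\textbf{The coupling.} Fix $\ba\ne\ba^*$ and $V\in\mathcal V(\mu_{\ba})$. Put $w=V-P_{\mu_{\ba}}$ and assume that $\omega:=\|w\|_1\le\sqrt\delta$. The signed measure $w$ has zero mass and zero marginals. Let
\[
A_t^i=\one\{a_t^i=a_i\},\qquad G_t^i=A_t^i\,\one\{|e_t^i|\le\eta/2\},
\]
and let $A_t$ and $G_t$ be their products over $i$. Define a law $\W$ by drawing $U$ as under $\Prb$, and then drawing $X_t$, given $(U,X_{<t})$, from
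\begin{equation}\label{eq:coupling}
p_t+G_tw .
\end{equation}
This is a probability law, because $p_t(x)\ge(\eta/2)^M$ when $G_t=1$. Its coordinate $i$ has mean $p_t^i$, which depends only on $(U,X^i_{<t})$. Consequently, \emph{each pair $(U,X^i)$ has the same law under $\W$ as under $\Prb$.}

\begin{lemma}[Products of local functions]\label{lem:cov}
Let $f_i=f_i(U,X^i)$ satisfy $|f_i|\le1$, and put $v_i=\E[\Var(f_i\mid U)]$. For every $j\in[M]$,
\[
\Big|\E_{\W}\prod_if_i-\E_{\Prb}\prod_if_i\Big|\le C\omega\sqrt{\E[f_j^2]}\,\sum_i\sqrt{v_i}.
\]
\end{lemma}

\begin{pf}
Let $m_s^i=\E_{\Prb}[f_i\mid U,X^i_{\le s}]$. Write
\[
m_s^i-m_{s-1}^i=d_s^i(X_s^i-p_s^i),
\]
where $d_s^i$ is a function of $(U,X^i_{<s})$ and $|d_s^i|\le2$. By conditional independence, the difference to be bounded equals $\E_{\W}[\prod_im_T^i-\prod_im_0^i]$. By \eqref{eq:coupling}, the conditional mean under $\W$ of the increment of this product at step $s$ is
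\begin{equation}\label{eq:increment}
G_s\sum_{F\subseteq[M],\,|F|\ge2}w_{F,s}\prod_{i\in F}d_s^i\prod_{i\notin F}m_{s-1}^i ,
\end{equation}
where $w_{F,s}=\sum_xw(x)\prod_{i\in F}(x_i-p_s^i)$ and $|w_{F,s}|\le\omega$. The terms with $|F|\le1$ vanish because $w$ has zero mass and zero marginals.

Put $Y_i=\sum_sG_s^i(d_s^i)^2$. When $G_s^i=1$ we have $p_s^i(1-p_s^i)\ge\eta/4$. Orthogonality of martingale increments therefore gives
\[
\E\Big[\sum_{s'\ge s}G_{s'}^i(d_{s'}^i)^2\Bigm| U,X^i_{<s}\Big]\le\frac4\eta\Var(f_i\mid U,X^i_{<s}).
\]
Taking $s=1$ shows that $\E[Y_i]\le Cv_i$. The right side is at most $4/\eta$, so expanding the square also gives $\E[Y_i^2]\le(8/\eta)\E[Y_i]\le Cv_i$. Doob's inequality gives $\E[\max_s(m_s^j)^2]\le4\E[f_j^2]$. Each of these moments involves a single player, so it is the same under $\W$.

Now fix $F$ and sum the absolute value of its term in \eqref{eq:increment} over $s$. If $j\in F$, choose another $i\in F$. The sum is at most $C\omega\sqrt{Y_jY_i}$. If $j\notin F$, choose distinct $i,i'\in F$. The sum is at most $C\omega\max_s|m_s^j|\,(Y_i+Y_{i'})$. Cauchy--Schwarz under $\W$ and the bound $v_j\le\E[f_j^2]$ finish both cases.
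\end{pf}

Let $\V$ be the law of the run in which arm $\ba$ has reward law $V$ and the other arms are unchanged. Its divergence from the true run is of order $\omega^2\E[n_{\ba}]$. Replacing the true run by $\W$ gains a factor that vanishes with $\delta$.

\begin{lemma}[Dependence is hard to detect]\label{lem:invisible}
Regarded as a law of the run, $\W$ satisfies
\begin{align}
\E_{\W}[n_{\ba}]&\le\E[n_{\ba}]+C\omega S,\label{eq:count}\\
\KL(\W,\V)&\le C\omega^2\delta^{1/4}S.\label{eq:invisible}
\end{align}
\end{lemma}

\begin{pf}
\emph{Step 1 (Counts).} The indicator $A_t^i$ equals the constant $\one\{a_i=a_i^*\}$ whenever $\ba_t=\ba^*$. Hence
\begin{equation}\label{eq:varA}
\E[\Var(A_t^i\mid U)]\le\Prb(\ba_t\ne\ba^*).
\end{equation}
Choose $j$ with $a_j\ne a_j^*$, so that $\E[(A_t^j)^2]\le\Prb(\ba_t\ne\ba^*)$. Apply Lemma~\ref{lem:cov} with $f_i=A_t^i$, sum over $t$ and use \eqref{eq:budget}. This proves \eqref{eq:count}. In particular, $\E_{\W}[n_{\ba}]\le CS$.

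\emph{Step 2 (Expansion).} Extend $\V$ to $(U,X)$ by keeping the kernels $\Gamma_t$ and drawing $X_t$ from $r_t+A_tw$ in place of $r_t$. Averaging over $U_t$ shows that arm $\ba$ then has law $V$. By data processing, it suffices to bound the divergence between the extended laws. Their densities are
\[
\frac{d\W}{d\Prb}=\prod_t\Big(1+\frac{G_tw}{p_t}\Big),\qquad
\frac{d\V}{d\Prb}=\prod_t\Big(1+\frac{A_tw}{r_t}\Big),
\]
where factor $t$ is evaluated at $X_t$.

Let $\zeta_t$ be the mean under $\W$, given $(U,X_{<t})$, of term $t$ of $\log(d\W/d\V)$. Put $H_t=\sum_xp_t(x)w(x)/r_t(x)$. If $A_t=0$, then $\zeta_t=0$. If $G_t=1$, Taylor expansion gives
\[
\zeta_t=-H_t+\sum_x\frac{w(x)^2\,(p_t(x)-r_t(x))^2}{2\,p_t(x)\,r_t(x)^2}+O(\omega^3).
\]
If $A_t=1$ and $G_t=0$, then $\zeta_t=-H_t+O(\omega^2)$ and $\sum_i(e_t^i)^2\ge\eta^2/4$. In every case,
\[
\zeta_t\le-A_tH_t+C\omega^2\sum_i(e_t^i)^2+C\omega^3A_t .
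\]
The bound \eqref{eq:drift} also holds under $\W$, since each of its terms involves one player. With \eqref{eq:J} and $\omega\le\sqrt\delta$, we obtain
\begin{equation}\label{eq:reduce}
\KL(\W,\V)\le-\sum_t\E_{\W}[A_tH_t]+C\omega^2\sqrt\delta\,S .
\end{equation}

\emph{Step 3 (Cancellation).} Under $\Prb$, the remaining term vanishes:
\[
\E_{\Prb}[A_tH_t]=\E_{\Prb}\Big[A_t\frac{w(X_t)}{r_t(X_t)}\Big]=\E_{\Prb}\Big[A_t\sum_xw(x)\Big]=0 .
\]
The first equality conditions on $(U,X_{<t})$, and the second on $(U_{\le t},X_{<t})$.

To transfer this to $\W$, expand the product $p_t(x)/r_t(x)$ in the variables $e_t^i$. The constant term disappears because $w$ has zero mass, so
\[
A_tH_t=\sum_{F\ne\emptyset}h_F(Z_t)\prod_{i\in F}A_t^ie_t^i\prod_{i\notin F}A_t^i,\qquad|h_F|\le C\omega .
\]
Apply Lemma~\ref{lem:cov} to each summand, choosing $j\in F$ and absorbing $h_F/(C\omega)$ into $f_j$. Factors with $i\in F$ have second moment at most $\E[(e_t^i)^2]$, and the others satisfy \eqref{eq:varA}. Summing over $t$ with Cauchy--Schwarz, \eqref{eq:budget} and \eqref{eq:drift} gives
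\[
\Big|\sum_t\E_{\W}[A_tH_t]\Big|\le C\omega^2\sqrt J\big(\sqrt J+\sqrt S\big)\le C\omega^2\delta^{1/4}S .
\]
Together with \eqref{eq:reduce}, this proves \eqref{eq:invisible}.
\end{pf}

Lemma~\ref{lem:invisible} extends to randomized strategies. Give the seeds their original law and construct $\W$ separately for each of their values. The bounds \eqref{eq:count} and \eqref{eq:invisible} are linear in the conditional regret, so they survive averaging.

\begin{theorem}[The price of hidden actions]\label{thm:main}
Fix any reward family and any box tie $\mu^0$ with maximum $\theta_0$. As instances $\mu$ tend to $\mu^0$, both relations in \eqref{eq:headline} hold. In particular,
\[
\frac{\kappa_C(\mu)}{L_C(\mu)}\to1,\qquad\frac{\kappa_C(\mu)}{\kappa_B(\mu)}\to\frac{I(\theta_0)}{\Ilin(\theta_0)} .
\]
The lower bounds hold for $\liminf_TR_T/\log T$, uniformly over consistent strategies.
\end{theorem}

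\begin{pf}
Write $\mathcal H=\sum_{\ba\ne\ba^*}1/\Delta_{\ba}$, which tends to infinity. Arms outside $\mathcal O$ contribute $O(1)$ to $\mathcal H$, $L_B$ and $L_C$. So Lemma~\ref{lem:local} gives $L_B\sim2\mathcal H/I(\theta_0)$ and $L_C\sim2\mathcal H/\Ilin(\theta_0)$. By Theorems~\ref{thm:B} and~\ref{thm:C}, only the lower bound for Problem C remains. Fix a consistent strategy. Below, $o(1)$ refers to $\mu\to\mu^0$ and does not depend on $T$ or on the strategy.

\emph{Step 1 (The alternative).} Fix $\ba\in\mathcal O\setminus\{\ba^*\}$. Take $V$ from Lemma~\ref{lem:local} with $(\theta,\theta')=(\mu_{\ba},\mu^*)$, so that $\omega\le C\Delta_{\ba}\le\sqrt\delta$. Choose $\lambda\in(\mu^*,\mu^*+\Delta_{\ba})$ so close to $\mu^*$ that
\[
\bar\psi:=\KL(V,P_\lambda)=\tfrac12\big(\Ilin(\theta_0)+o(1)\big)\Delta_{\ba}^2 .
\]
The function $\psi=\log(V/P_\lambda)$ has mean $\bar\psi$ under $V$ and satisfies $\|\psi\|_\infty\le C\Delta_{\ba}$. With $\Q=\Q_T$ from Lemma~\ref{lem:com},
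\[
\KL(\W,\Q)=\KL(\W,\V)+\E_{\W}\sum_tA_t\psi(X_t).
\]

\emph{Step 2 (Evidence against one arm).} For $s>0$, Hoeffding's lemma, applied round by round, gives
\[
\E_{\V}\exp\Big(\sum_tA_t\big[s(\psi(X_t)-\bar\psi)-\tfrac12s^2\|\psi\|_\infty^2\big]\Big)\le1 .
\]
The inequality $\E_{\W}[f]\le\KL(\W,\V)+\log\E_{\V}[e^f]$ then yields
\[
\E_{\W}\sum_tA_t\psi(X_t)\le(\bar\psi+Cs\Delta_{\ba}^2)\E_{\W}[n_{\ba}]+\frac{\KL(\W,\V)}s .
\]
Take $s=\delta^{1/8}$ and apply Lemma~\ref{lem:invisible}:
\begin{equation}\label{eq:onearm}
\KL(\W,\Q)\le\bar\psi\,\E[n_{\ba}]+C\delta^{1/8}\Delta_{\ba}^2\frac{R_T}{\Delta_{\min}} .
\end{equation}
For fixed $\mu$, consistency gives $\E_{\W}[n_{\ba}]/T\le CS/T\to0$. By Lemma~\ref{lem:com}, the right side of \eqref{eq:onearm}, divided by $\log T$, has lower limit at least one.

\emph{Step 3 (Summing).} Fix $\Lambda>K^M$, and let $\mathcal N$ be the set of suboptimal arms with $\Delta_{\ba}\le\Lambda\Delta_{\min}$. Near $\mu^0$ we have $\mathcal N\subset\mathcal O$. The arms outside $\mathcal N$ contribute at most $K^M\mathcal H/\Lambda$ to $\mathcal H$. Divide \eqref{eq:onearm} by $\Delta_{\ba}$ and sum over $\mathcal N$ to obtain
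\begin{multline*}
\Big(\tfrac12\Ilin(\theta_0)+o(1)+C\Lambda\delta^{1/8}\Big)\liminf_{T\to\infty}\frac{R_T}{\log T}\\
\ge\big(1-K^M/\Lambda\big)\mathcal H .
\end{multline*}
Let $\mu\to\mu^0$, and then let $\Lambda\to\infty$.
\end{pf}

If $\mathcal O\ne[K]^M$, the last term of \eqref{eq:Cupper} stays bounded as $\mu\to\mu^0$. So \texttt{mAudit-C} itself attains the optimal leading order near such a box tie, for every $K$ and $M$.

\begin{corollary}[When hiding actions is free]\label{cor:dich}
Fix $K,M\ge2$. Then $\kappa_C=\kappa_B$ on every instance if and only if there are functions $h,\phi_0,\dots,\phi_M$ with
\begin{equation}\label{eq:tilt}
P_\theta(x)=h(x)\exp\Big(\phi_0(\theta)+\sum_{i=1}^M\phi_i(\theta)x_i\Big).
\end{equation}
\end{corollary}

\begin{pf}
Suppose that $\kappa_C=\kappa_B$ everywhere. Every interior $\theta_0$ is the maximum of a box tie, so Theorem~\ref{thm:main} gives $I(\theta_0)=\Ilin(\theta_0)$. The score is therefore affine in $x$ at every interior point. Integrating it over $\theta$ gives \eqref{eq:tilt}.

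Conversely, under \eqref{eq:tilt} the function $\log(P_\theta/P_\lambda)$ is affine, so it has the same mean under every $V\in\mathcal V(\theta)$. Hence
\[
\KL(V,P_\lambda)=\KL(V,P_\theta)+\KL(P_\theta,P_\lambda),
\]
and $D_C=D_B$. Thus $\kappa_C\le L_C=L_B=\kappa_B\le\kappa_C$.
\end{pf}

\section{Examples}\label{sec:examples}

We evaluate the price $I/\Ilin$ for two families; Table~\ref{tab:price} collects the results. Both are exchangeable, so $1/\Ilin$ is the variance of the average of the $M$ rewards.

\textbf{Mixing common and independent rewards.} In each round, let the players receive one common draw with probability $\rho\in(0,1)$, and independent draws otherwise. Then
\[
\Ilin(\theta)=\frac{M}{\theta(1-\theta)(1+(M-1)\rho)} .
\]
Convexity of Fisher information gives $\theta(1-\theta)I\le\rho+(1-\rho)M$. Summing only over reward vectors that are not unanimous gives
\[
\frac{I(\theta)}{1-\rho}\ge\frac{M}{\theta(1-\theta)}-M^2\big(\theta^{M-2}+(1-\theta)^{M-2}\big).
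\]
For fixed $\theta$ and $\rho$, it follows that $I/\Ilin\sim\rho(1-\rho)M$ as $M\to\infty$. With observed actions, the team can recognize the independent rounds and is worth about $(1-\rho)M$ single learners. With hidden actions, near a box tie, it is worth fewer than $1/\rho$, however large it is.

\textbf{Rare clicks with spurious records.} Let a true click occur with probability $y$ and be seen by everybody. In its absence, each player independently records a spurious click with a known probability $\xi$. Thus $\theta=y+(1-y)\xi$. The Fisher information about $y$ is
\[
\frac{1-\xi^M}{(1-y)\,(y+(1-y)\xi^M)},
\]
and the average reward has variance $y(1-y)(1-\xi)^2+(1-y)\xi(1-\xi)/M$. Since $d\theta/dy=1-\xi$,
\[
\frac I{\Ilin}=\frac{1-\xi^M}{y+(1-y)\xi^M}\Big(y+\frac{\xi}{M(1-\xi)}\Big).
\]
For $M=3$, $y=0.001$ and $\xi=0.03$, the price is about $11$. For $M=2$ and $y=\xi^2$, it is asymptotic to $1/(4\xi)$ as $\xi\to0$. So no function of $K$ and $M$ bounds the price over all families.

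\begin{table}[t]
\caption{Limit of $\kappa_C/\kappa_B$ at a Box Tie}
\label{tab:price}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
\textbf{Rewards} & \textbf{Price of hidden actions}\\
\hline
Any family (Theorem~\ref{thm:main}) & $I/\Ilin$\\
\hline
Common (Problem A, by \cite{nguyen2026}) & $1$\\
\hline
Independent (Corollary~\ref{cor:dich}) & $1$\\
\hline
Even mixture of the two, $M\to\infty$ & $\sim M/4$\\
\hline
Rare clicks, $M=2$, $y=\xi^2\to0$ & $\sim1/(4\xi)$\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusion}\label{sec:conclusion}

Observed actions let a team use the whole joint law of its rewards, since one well-timed deviation transmits a long list of samples. With hidden actions and a near tie, only the part of the score that is linear in the rewards can be used. Information carried by coincidences between the players' rewards is lost to leading order, whatever signalling scheme the team adopts.

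\textbf{Scope.} The results are asymptotic, with $T\to\infty$ taken before the gaps shrink, and the algorithms are not tuned for short horizons. We assume a known family with full support and pairwise distinct means. Lemma~\ref{lem:invisible}, the main step of the lower bound, holds at every finite horizon and does not require consistency.

\textbf{Fixed gaps.} On every instance we have $L_B\le\kappa_C\le L_C$. The two sides agree for the families \eqref{eq:tilt}, and the upper one is tight near box ties. For other families at fixed gaps, it may pay to transmit a positive fraction of the samples, and we do not determine $\kappa_C$ exactly.

\textbf{Other ties.} The box condition is used only in Lemma~\ref{lem:decouple}. The smallest excluded case is $\mathcal O=\{(1,1),(1,2),(2,1)\}$. There the reward drops only when both players deviate, so they can test cheaply whether their sets of deviation times are disjoint. Whether this ability lowers the leading constant in \eqref{eq:headline} remains open.

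\end{document}
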